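# A short proof of the tight $\sqrt2$-approximation for Linear 3-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear 3-cut problem, one deletes non-terminal nodes of minimum total weight from a digraph so as to destroy all $s\to r$, $r\to t$ and $s\to t$ paths. Bérczi, Chandrasekaran, Király and Madan proved that the problem has a $\sqrt2$-approximation, and that this factor is best possible under the Unique Games Conjecture (UGC). We give a simpler proof of their theorem, in two parts. (1) The rounding is analyzed by differentiating one function of one variable, in place of constructing a two-dimensional distribution of cuts. (2) The matching integrality gap is proved by counting edges in a directed triangular grid, in place of a planar crossing argument. As in the original proof, the gap is converted into hardness under UGC by a general theorem of Chekuri and Madan.

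## 1 Introduction

An instance of $(s,r,t)$-Node-Lin-3-Cut consists of a digraph $D=(V,E)$, three distinct terminals $s,r,t\in V$, and a weight $w_v\ge0$ for each non-terminal node $v$. A set $U$ of non-terminal nodes is *feasible* if it meets every $s\to r$ path, every $r\to t$ path and every $s\to t$ path. The task is to minimize $w(U):=\sum_{v\in U}w_v$ over feasible sets. We assume that $D$ has none of the arcs $s\to r$, $r\to t$, $s\to t$, since otherwise no set is feasible.

### 1.1 Motivations

**Ordered terminals.** Cut problems with linearly ordered terminals were introduced by Erbacher et al. [5]. A variant of the three-terminal case serves as a subroutine in the approximation of global bicut [1]. The three-terminal case itself is approximation-equivalent to blocking both the in- and the out-arborescences at a given root [2].

**The known proof.** Bérczi, Chandrasekaran, Király and Madan [2] determined the approximability of the problem under UGC by showing that its distance-based LP relaxation has integrality gap exactly $\sqrt2$. Their upper bound uses random "T-shaped" cuts with two thresholds. The joint density of the thresholds must satisfy a two-parameter integral identity, which is reduced by case analysis to equations in one variable. Their lower bound uses a weighted square grid, and rests on a planar argument showing that every feasible set contains two paths across the grid. We know of no other proof of either bound. All comparisons with [2] refer to its technical report version.

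### 1.2 Results

We reprove the main theorem of [2]. As usual, hardness under UGC also presumes $\mathrm P\ne\mathrm{NP}$.

**Theorem 1.1.** *$(s,r,t)$-Node-Lin-3-Cut can be approximated within a factor of $\sqrt2$ in polynomial time. Under UGC, it cannot be approximated within $\sqrt2-\epsilon$ in polynomial time for any fixed $\epsilon>0$.*

No result of [2] is used, but several of its ideas are. We indicate below what is inherited and what changes.

**Approximation.** The algorithm is the two-step scheme of [2]: delete the boundary of a ball, then finish with a minimum cut. We grow balls from $\{s,r\}$ and from $s$, which makes it unnecessary to preprocess the LP solution. Uniform averaging bounds the cost of the second step in terms of the difference between the volumes of the two balls. This gives two differential inequalities for the volumes, in the spirit of region growing [6]. A potential function, written in two ways, turns them into the bound $\sqrt2$.

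**Inapproximability.** Our gap instance uses a rescaled integer version of the weights in [2], placed on the edges of a different graph. The graph consists of disjoint directed paths joined by expensive edges, which make reachability monotone in both grid coordinates. The weight of a cut can then be bounded by picking at most two of its edges on each path. The passage from the gap to hardness uses the theorem of Chekuri and Madan [4] on multicut with a fixed demand graph, stated below as Theorem 3.2. It is the only outside result we need beyond linear programming and minimum cuts.

**Organization.** Section 2 proves the first half of Theorem 1.1, and Section 3 proves the second half.

## 2 A $\sqrt2$-approximation algorithm for $(s,r,t)$-Node-Lin-3-Cut

Give the terminals weight $0$, and write $x(P):=\sum_{v\in V(P)}x_v$ for a path $P$. The standard relaxation is

$$
\begin{aligned}
\min\ & w^Tx\\
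& x(P)\ge1\quad\text{for every $s\to r$, $r\to t$ and $s\to t$ path $P$},\\
& x\in\mathbb R_+^V,\qquad x_s=x_r=x_t=0.
\end{aligned}
\tag{Distance-LP}
$$

Shortest path computations provide a separation oracle, so an optimal solution can be found in polynomial time. Fix any feasible solution $x$.

For $v\in V$, let $p_v$ be the minimum of $x(P)-x_v$ over all paths $P$ from $\{s,r\}$ to $v$. Let $q_v$ be the same minimum over paths from $s$ to $v$. A minimum over no paths is $\infty$. Then

$$
p_v\le q_v,\qquad p_s=p_r=q_s=0,\qquad p_t,\,q_r,\,q_t\ge1,
$$

and every arc $u\to v$ satisfies $p_v\le p_u+x_u$ and $q_v\le q_u+x_u$.

We use the usual ball cuts (see, e.g., [3]), described through the intervals

$$
I_v:=[p_v,\,p_v+x_v),\qquad J_v:=[q_v,\,q_v+x_v).
$$

An interval starting at $\infty$ is empty. For $\theta\in[0,1)$, let

$$
X(\theta):=\{v:\theta\in I_v\},\qquad Y(\theta):=\{v:\theta\in J_v\}.
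$$

Neither set contains a terminal.

**Claim 2.1.** *Let $\theta\in[0,1)$. If a path avoids $X(\theta)$ and starts at a node $u$ with $p_u\le\theta$, then $p_v+x_v\le\theta$ for every node $v$ of the path. The same holds with $Y,q$ in place of $X,p$. In particular, $X(\theta)$ meets all paths from $\{s,r\}$ to $t$, and $Y(\theta)$ meets all paths from $s$ to $\{r,t\}$.*

*Proof.* If $p_u\le\theta$ and $\theta\notin I_u$, then $p_u+x_u\le\theta$. Hence the next node $v$ has $p_v\le\theta$, and we continue by induction. The argument for $q$ is identical. The last statement follows because $p_t,q_r,q_t>\theta$. $\square$

Below, a $u\to v$ *cut* is a set of non-terminal nodes meeting all $u\to v$ paths.

> **Ball-Cut Algorithm**
>
> For every $\theta\in[0,1)$, form two candidates:
>
> 1. $X(\theta)$ together with a minimum weight $s\to r$ cut in $D-X(\theta)$;
> 2. $Y(\theta)$ together with a minimum weight $r\to t$ cut in $D-Y(\theta)$.
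>
> Return a candidate of least weight.

All candidates are feasible by Claim 2.1. It suffices to try $\theta=0$ and those endpoints of the intervals $I_v,J_v$ that lie in $[0,1)$. The algorithm therefore needs $O(|V|)$ minimum cut computations. Applied to an optimal $x$, the next theorem gives the first half of Theorem 1.1.

**Theorem 2.1.** *The weight $A$ of the returned set is at most $\sqrt2\,w^Tx$.*

Define the step functions $f(\theta):=w(X(\theta))$ and $g(\theta):=w(Y(\theta))$, and the ball volumes

$$
F(\theta):=\int_0^\theta f(\eta)\,d\eta,\qquad G(\theta):=\int_0^\theta g(\eta)\,d\eta .
$$

Writing $|\cdot|$ for the length of an interval, we have $F(1)=\sum_v w_v|I_v\cap[0,1)|\le w^Tx$.

**Lemma 2.1.** *For all $\theta,\eta\in(0,1)$,*

$$
A\le f(\theta)+g(\eta),\tag{1}
$$

$$
A\le f(\theta)+\frac{F(\theta)-G(\theta)}{1-\theta},\tag{2}
$$

$$
A\le g(\theta)+\frac{F(\theta)-G(\theta)}{\theta}.\tag{3}
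$$

*Proof.* The set $Y(\eta)\setminus X(\theta)$ is an $s\to r$ cut in $D-X(\theta)$, which gives (1). For the other two inequalities, write

$$
F(\theta)-G(\theta)=\sum_v w_v\delta_v,\qquad \delta_v:=|I_v\cap[0,\theta)|-|J_v\cap[0,\theta)|.
$$

Every $\delta_v$ is nonnegative, because $J_v$ is either empty or a translate of $I_v$ to the right.

Let $L:=\{v:p_v+x_v\le\theta\}$. By Claim 2.1, every $s\to r$ path in $D-X(\theta)$ stays in $L$. Thus $Y(\eta)\cap L$ is an $s\to r$ cut in $D-X(\theta)$ for every $\eta$. Averaging over $\eta\in(\theta,1)$ gives

$$
A\le f(\theta)+\frac1{1-\theta}\sum_{v\in L}w_v\,|J_v\cap[\theta,1)|.
$$

For $v\in L$ we have $|J_v\cap[\theta,1)|\le x_v-|J_v\cap[0,\theta)|=\delta_v$, and (2) follows.

Let $R:=\{v:q_v>\theta\}$. Every $r\to t$ path in $D-Y(\theta)$ stays in $R$. Otherwise Claim 2.1, applied to a final segment of the path, would give $q_t\le\theta$. Thus $X(\eta)\cap R$ is an $r\to t$ cut in $D-Y(\theta)$ for every $\eta$. Averaging over $\eta\in(0,\theta)$ gives

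$$
A\le g(\theta)+\frac1\theta\sum_{v\in R}w_v\,|I_v\cap[0,\theta)|.
$$

For $v\in R$ we have $|I_v\cap[0,\theta)|=\delta_v$, and (3) follows. $\square$

*Proof of Theorem 2.1.* Put $c:=1/\sqrt2$ and

$$
\rho(\theta):=\frac{F(\theta)-G(\theta)}{\theta(1-\theta)}.
$$

With the argument $\theta$ suppressed, (2) and (3) read $f+\theta\rho\ge A$ and $g+(1-\theta)\rho\ge A$. On the interval $[1-c,c]$, define

$$
\Phi:=F-\frac{1-2\theta^2}{4}\,\rho\;=\;G+\frac{1-2(1-\theta)^2}{4}\,\rho .\tag{4}
$$

The two expressions agree because the two fractions add up to $\theta(1-\theta)$. Both fractions are nonnegative on $[1-c,c]$. The first vanishes at $c$ and the second at $1-c$, so $\Phi(c)=F(c)$ and $\Phi(1-c)=G(1-c)$.

The function $\Phi$ is continuous and piecewise smooth. Away from the finitely many jumps of $f$ and $g$, differentiating the two expressions in (4) gives

$$
\begin{aligned}
\Phi'&=\big(f+\theta\rho\big)-\frac{1-2\theta^2}{4}\,\rho',\\
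\Phi'&=\big(g+(1-\theta)\rho\big)+\frac{1-2(1-\theta)^2}{4}\,\rho'.
\end{aligned}
$$

Hence $\Phi'\ge A$: use the first line where $\rho'\le0$ and the second where $\rho'\ge0$. Integrating over $[1-c,c]$, we get

$$
F(c)-G(1-c)\ge(2c-1)A .
$$

Integrating (1) with $\theta=c+\eta$ over $\eta\in(0,1-c)$, we get

$$
F(1)-F(c)+G(1-c)\ge(1-c)A .
$$

The sum of the last two inequalities is $F(1)\ge cA$. Therefore $A\le\sqrt2\,F(1)\le\sqrt2\,w^Tx$. $\square$

**Remark.** The potential is closely related to the distribution in [2]. We have $\Phi=\lambda F+(1-\lambda)G$ with $\lambda(\theta)=(1-\theta)\zeta(\theta)$, where $\zeta$ is the function in equation (9) of [2]. The sign test on $\rho'$ takes the place of deriving that distribution, verifying its integral identity and computing its total mass.

## 3 Integrality Gap

We work with an edge-deletion problem, since this is the form in which the theorem of Chekuri and Madan is stated. In Skew-Multicut with two pairs, we are given an edge-weighted digraph $\Gamma$ with four distinct terminals $s_1,s_2,t_1,t_2$. We seek a minimum weight edge set meeting all $s_1\to t_1$, $s_1\to t_2$ and $s_2\to t_2$ paths. The LP relaxation assigns lengths $x_e\ge0$ so that each such path has length at least $1$, and minimizes $\sum_e w_ex_e$.

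**Claim 3.1.** *Every instance of Skew-Multicut with two pairs can be turned, in polynomial time, into an instance of $(s,r,t)$-Node-Lin-3-Cut with the same integral and fractional solutions and the same weights.*

*Proof.* Take the line digraph of $\Gamma$. It has a node of weight $w_e$ for each edge $e$, and an arc $e\to e'$ whenever the head of $e$ is the tail of $e'$. Add terminals $s,r,t$, with arcs $s\to e$ for $e$ leaving $s_1$, $r\to e$ for $e$ leaving $s_2$, $e\to r$ for $e$ entering $t_1$, and $e\to t$ for $e$ entering $t_2$.

The $s\to r$, $s\to t$ and $r\to t$ walks with no internal terminal correspond to the $s_1\to t_1$, $s_1\to t_2$ and $s_2\to t_2$ walks of $\Gamma$, respectively. The only other paths to be cut are $s\to t$ paths through $r$, and each of these contains an $s\to r$ path. $\square$

**Theorem 3.1.** *The LP relaxation of Skew-Multicut with two pairs has integrality gap at least $\sqrt2$. Consequently, so does the Distance-LP.*

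### 3.1 Gap Instance Construction

Let $n$ and $N$ be positive integers with $N\le n\le2N$, and put $\mu:=2N-n+1\ge1$. The *grid nodes* of $\Gamma$ are the integer pairs $(a,b)$ with $a,b\ge0$ and $a+b\le n$. Let $s_1:=(0,n)$ and $t_2:=(n,0)$, and let $s_2,t_1$ be two further nodes. There are two kinds of edges.

The *diagonal edges* are

$$
e_{a,b}:\ (a,b+1)\to(a+1,b)\qquad(a,b\ge0,\ a+b\le n-1).
$$

The *level* of $e_{a,b}$ is $a+b+1$. For $1\le\ell\le n$, the $\ell$ edges of level $\ell$ form a path from $(0,\ell)$ to $(\ell,0)$. The weights are

$$
w(e_{a,b}):=\begin{cases}1&\text{on levels }1,\dots,n-1,\\ \max\{\mu,\ N-a,\ N-b\}&\text{on level }n.\end{cases}
$$

The *auxiliary edges* have weight $2N$. They are $s_2\to(0,0)$, $(0,0)\to t_1$, and all edges between grid nodes of the form $(a,b)\to(a-1,b)$ or $(a,b)\to(a,b+1)$. By first decreasing $a$ and then increasing $b$, we see that for any two grid nodes,

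$$
(a,b)\text{ reaches }(a',b')\text{ along auxiliary edges if }a'\le a\text{ and }b'\ge b.\tag{5}
$$

### 3.2 Proof of Gap

We bound the fractional optimum first.

**Lemma 3.1.** *The LP optimum of this instance is at most $\frac1n\left(\binom n2+N(N+1)\right)$.*

*Proof.* Give length $1/n$ to the diagonal edges and length $0$ to the auxiliary edges. Along a path from $s_1$ or $s_2$ to $t_2$, the first coordinate goes from $0$ to $n$. Along a path from $s_1$ to $t_1$, the second coordinate goes from $n$ to $0$. Only diagonal edges increase the first coordinate or decrease the second, and they do so by one. Hence these lengths are feasible.

The levels below $n$ have total weight $\binom n2$. Write $z_+:=\max\{z,0\}$. Since $N-\mu=n-N-1$, an edge $e_{a,b}$ of level $n$ has weight at most

$$
\mu+(n-N-1-a)_++(n-N-1-b)_+ .
$$

On this level, each of $a$ and $b$ runs through $0,\dots,n-1$. Its total weight is therefore at most $n\mu+(n-N)(n-N-1)=N(N+1)$. $\square$

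Next we bound the integral optimum.

**Lemma 3.2.** *Every feasible edge set $C$ of this instance has weight at least $2N$.*

*Proof.* We may assume that $C$ contains no auxiliary edge. In $\Gamma-C$, let $S$ be the set of grid nodes reachable from $s_1$, and let $T$ be the set of grid nodes that reach $t_2$. By feasibility, $(0,0)$ lies in neither set. So (5) gives $(\ell,0)\notin S$ and $(0,\ell)\notin T$ for $0\le\ell\le n$. Let

$$
i:=\min\{a:(a,b)\in T\},\qquad j:=\min\{b:(a,b)\in S\}.
$$

Then $1\le i,j\le n$. Again by (5), $(0,\ell)\in S$ for $j\le\ell\le n$, and $(\ell,0)\in T$ for $i\le\ell\le n$.

Thus each of the levels $j,\dots,n$ contains an edge leaving $S$. Choose one on each of these levels, and call the resulting set $C_S$. Similarly, let $C_T$ consist of one edge entering $T$ on each of the levels $i,\dots,n$. Both sets are contained in $C$, and by the choice of $i$ and $j$,

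$$
e_{a,b}\in C_S\ \Rightarrow\ b\ge j-1,\qquad e_{a,b}\in C_T\ \Rightarrow\ a\ge i-1.\tag{6}
$$

There are two cases.

1. *$C_S$ and $C_T$ are disjoint.* The set $C_S$ has $n-j$ edges of weight $1$ below level $n$. Its edge $e_{a,b}$ on level $n$ has $a=n-1-b\le n-j$, and so has weight at least $N-(n-j)$. Hence $w(C_S)\ge N$. Symmetrically, $w(C_T)\ge N$, and so $w(C)\ge2N$.

2. *$C_S$ and $C_T$ intersect.* By (6), every common edge has level at least $i+j-1$. So $i+j-1\le n$, and there are at most $n-i-j+2$ common edges. Therefore
$$
|C_S\cup C_T|\ge(n-j+1)+(n-i+1)-(n-i-j+2)=n.
$$
All these edges have weight at least $1$, and at least one lies on level $n$. Hence $w(C)\ge n-1+\mu=2N$. $\square$

*Proof of Theorem 3.1.* By Lemmas 3.1 and 3.2, the gap is at least

$$
\frac{2Nn}{\binom n2+N(N+1)} .
$$

Take $N=\lceil n/\sqrt2\,\rceil$. As $n\to\infty$, the numerator is $(\sqrt2+o(1))n^2$ and the denominator is $(1+o(1))n^2$. Claim 3.1 transfers the bound to the Distance-LP. $\square$

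It remains to deduce hardness. For a fixed digraph $H$, an instance of Dir-MulC-$H$ is an edge-weighted digraph whose terminals are identified with the nodes of $H$. A solution is an edge set meeting all $u\to v$ paths for every arc $u\to v$ of $H$, and its weight is to be minimized. Let $\alpha_H$ be the worst-case integrality gap of the LP that requires all these paths to have length at least $1$.

**Theorem 3.2** (Chekuri and Madan [4, Theorem 1.2]). *Let $H$ be a fixed bipartite digraph, with all arcs directed from one side to the other, and let $\epsilon>0$ be fixed. Under UGC, Dir-MulC-$H$ has no polynomial-time $(\alpha_H-\epsilon)$-approximation.*

*Proof of Theorem 1.1.* The algorithm is provided by Theorem 2.1. For hardness, let $H$ have the arcs $s_1\to t_1$, $s_1\to t_2$ and $s_2\to t_2$. Then Dir-MulC-$H$ is Skew-Multicut with two pairs, and $\alpha_H\ge\sqrt2$ by Theorem 3.1. By Claim 3.1, a polynomial-time $(\sqrt2-\epsilon)$-approximation for $(s,r,t)$-Node-Lin-3-Cut would give one for Dir-MulC-$H$. Under UGC, this contradicts Theorem 3.2. $\square$
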